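# A Short Proof and a Correction of the Lower Bound for Sparse Covariance Matrix Estimation in the Local Differential Privacy Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the lower bound $\Omega(\frac{s^2\log p}{n\epsilon^2})$ of Wang and Xu for estimating an $s$-row-sparse $p\times p$ covariance matrix, in squared spectral norm, from $n$ samples under non-interactive $\epsilon$-local differential privacy. As stated, for data in the unit ball, the bound is false on part of its parameter range. Once the normalization is made consistent, it holds on the whole range, and we prove this in a few lines. For unit-ball data we give an elementary proof of the stated bound when $n\epsilon^2\ge s^{6+\gamma}$ and $p$ is polynomial in $n\epsilon^2$, where $\gamma>0$ is any constant. More precisely, whenever $n\epsilon^2\ge s^{6+\gamma}$, the minimax risk is $\Theta(\frac{s\log p+s^2\log(n\epsilon^2)}{n\epsilon^2})$. The main tool is a second-moment inequality, which we call the **Random Sign Lemma**.

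*Keywords:* Local Differential Privacy, Sparse Covariance Matrix, Minimax Lower Bound

## 1. Introduction

Sparsity makes it possible to estimate a covariance matrix from far fewer samples than there are variables. When the samples are sensitive, one may also require Local Differential Privacy (LDP), under which each individual randomizes her record before releasing it. It is then natural to ask how much accuracy is lost.

Wang and Xu [1, Theorem 4] consider sub-Gaussian data that lie in the unit ball with overwhelming probability. They state that if $\epsilon\le\frac{\ln2}{2}$, $n\epsilon^2\ge Cs^2\log p$ and $p\ge c_1n^\beta$ with $\beta>1$, then the non-interactive private minimax risk in squared spectral norm is

$$\Omega\Big(\frac{s^2\log p}{n\epsilon^2}\Big).\tag{1}$$

Their argument combines a private Assouad lemma with the Gaussian mixture computations of Cai and Zhou [2]. This leads to our question.

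*Does (1) have a short and elementary proof?*

It has one, but the statement must first be corrected. Our contributions are as follows.

1. **The statement as printed is false.** We give a protocol whose risk is of smaller order than (1) if $n\epsilon^2=o(s^3\log p)$, and also if $s$ and $\log p/\log(n\epsilon^2)$ both tend to infinity (Corollary 2). So no proof of the unmodified statement exists.

2. **With a consistent normalization, it holds on the entire parameter range.** The hard instances of [1] are scaled by a factor $c\le\frac1{10p}$ to fit in the unit ball, and this factor is later dropped. One can either restore the factor $c^2$ in (1) or remove the unit-ball constraint. One short argument proves both versions (Theorem 1).

3. **For the original class, we prove (1) itself** when $n\epsilon^2\ge s^{6+\gamma}$ and $\log p=O(\log(n\epsilon^2))$ (Theorem 2), and whenever $s$ is bounded (Theorem 3). Within the range $n\epsilon^2\ge s^{6+\gamma}$, these are all the cases in which (1) is true (Corollary 3). For the $\ell_1$ and $\ell_\infty$ operator norms, we prove (1) with no extra assumption (Theorem 3).

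The lower bounds need no determinant identities, no overlap distributions, and no lemma from [1] or [2]. They do not depend on Section 6, which shows that a correction is necessary. One range of $s$ remains undecided for the original class; see Section 7.

## 2. Related Work

The non-private rate $\frac{s^2\log p}{n}$ is due to [2], and [3] gives a thresholding estimator under $(\epsilon,\delta)$-LDP. For the central model, recent bounds appear in [4, 5], and [4] points out that a unit-norm assumption hides a dependence on the dimension.

The only earlier argument for (1) that we know is that of [1] and its conference version. It has two gaps. First, its equation (10) takes the $\chi^2$-divergence between $n$-fold products to be $(\chi^2)^n$, whereas it is $(1+\chi^2)^n-1$. Second, its Lemma 7 omits the factor $c$. By its equation (22), every covariance matrix in its hard family has norm at most $\frac1{5p}$. The zero estimator therefore has squared error at most $\frac1{25p^2}$ on that family, so (1) requires different hard instances.

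Several of our ingredients come from earlier work. Testing one row at a time while averaging over its support is the idea of [2]. A randomly sparsified rank-one sign matrix was used as a prior by Cai and Wu [6]. Theorem 1 adapts the hypercube argument of Duchi, Jordan and Wainwright [7] for sparse means, and our randomizer in Section 6 is a Gaussian variant of their $\ell_2$ mechanism. The Random Sign Lemma is a soft-covering estimate in the spirit of Wyner [8]. Its proof uses the orthogonality of products of centered densities, which Issartel [9] also uses to compare two privatized mixtures. The peeling step in Lemma 5 is a weighted form of a known bound on the spectral radius of degenerate graphs [10].

## 3. Preliminaries

**Notation.** We write $N=n\epsilon^2$. For a matrix, $\|\cdot\|_w$ is the $\ell_w$ operator norm and $\|\cdot\|_F$ is the Frobenius norm. The standard basis vectors are $e_1,\dots,e_p$, and $\delta_0$ is the point mass at the origin.

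### 3.1. Distributions and Parameters

Let $\mathcal G(s)$ be the set of symmetric $p\times p$ matrices with at most $s$ nonzero off-diagonal entries per column, where $s\ge1$. We consider mean-zero distributions with $\Sigma=\mathbb E XX^T\in\mathcal G(s)$ and

$$\mathbb P\{|\langle y,X\rangle|>t\}\le e^{-t^2/(2\rho)}\qquad\text{for all }t>0,\ \|y\|_2=1.\tag{2}$$

The class of [1], denoted $\mathcal P$, consists of those that also satisfy $\mathbb P\{\|X\|_2>1\}\le e^{-bp}$, for a fixed $b>0$. We write $\mathcal P_R$ for those that instead satisfy $\|X\|_2\le R$ almost surely. Thus $\mathcal P_1\subseteq\mathcal P$, and $\mathcal P_\infty$ has no norm constraint.

Throughout, we assume

$$0<\epsilon\le\tfrac12,\qquad N\ge Cs^2\log p,\qquad p\ge c_1n^\beta,\tag{3}$$

for fixed $C,c_1>0$ and $\beta>1$. As in [1, Lemma 8], $p$ is taken to be sufficiently large. Then (3) gives $\max\{2,s^2\}\le N\le\frac{p-1}2$. Implicit constants may depend on $C,c_1,\beta,\rho,b$, and on $\gamma$ where it appears, but not on $n,p,s,\epsilon$.

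### 3.2. Private Minimax Risk

In a non-interactive $\epsilon$-LDP mechanism $Q$, each user $k\in[n]$ independently releases $Z_k\sim Q_k(\cdot\mid X_k)$, where $Q_k(S\mid x)\le e^\epsilon Q_k(S\mid x')$ for all $S,x,x'$. Let $M^n(P)$ be the law of $Z=(Z_1,\dots,Z_n)$ when the $X_k$ are i.i.d. from $P$. The private minimax risk of a class $\mathcal F$ is

$$\mathcal M_w(\mathcal F)=\inf_{Q,\hat\Sigma}\ \sup_{P\in\mathcal F}\ \mathbb E\|\hat\Sigma(Z)-\Sigma(P)\|_w^2.$$

In Sections 4 and 5 we fix an arbitrary $Q$. Let $q_k(\cdot\mid x)$ be the density of $Q_k(\cdot\mid x)$ with respect to the probability measure $Q_k(\cdot\mid0)$. All output densities and integrals refer to these measures and their products. Privacy and $\epsilon\le\frac12$ give

$$q_k\ge e^{-\epsilon},\qquad|q_k-1|\le e^\epsilon-1,\qquad e^\epsilon(e^\epsilon-1)^2\le4\epsilon^2.\tag{4}$$

If two equally likely hypotheses are within total variation distance $\frac12$, every test between them errs with probability at least $\frac14$. Applying this to the test that picks the covariance matrix nearest to $\hat\Sigma$ gives the following.

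**Le Cam's bound.** *Take two finite families of distributions such that every covariance matrix in the first is at distance at least $\delta$ from every one in the second. If the averages of $M^n(P)$ over the two families are within total variation distance $\frac12$, then every estimator has risk at least $\delta^2/16$ at some member.*

## 4. Random Sign Lemma

Suppose that a small part of the data distribution is chosen at random from a list of pairs. Random signs assign one member of each pair to each of two hypotheses. The next lemma says that the hypotheses are hard to distinguish, even if the signs are revealed after the mechanism has been fixed.

**Lemma 1 (Random Sign Lemma).** *Let $v$ be a finite vector of independent uniform signs, and let $J$ be a nonempty set of its indices. Let $\mu_j^+,\mu_j^-$ ($j\in J$) be fixed finitely supported distributions, and let $R_v$ be a finitely supported distribution that depends arbitrarily on $v$. For $\alpha\in[0,1]$, put*

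$$\bar M_v^\pm=\frac1{|J|}\sum_{j\in J}M^n\big((1-\alpha)R_v+\alpha\mu_j^{\pm v_j}\big).$$

*Then $\mathbb E_v\|\bar M_v^+-\bar M_v^-\|_{TV}\le e^{2N\alpha^2}/\sqrt{|J|}$.*

*Proof.* Let $m_k\ge e^{-\epsilon}$ be the density of $Z_k$ under $(1-\alpha)R_v+\alpha\delta_0$, and let $m=\prod_km_k(z_k)$. Under $(1-\alpha)R_v+\alpha\mu_j^\pm$, the density of $Z_k$ is $m_k+\phi_{kj}^\pm$, where

$$\phi_{kj}^\pm(z_k)=\alpha\,\mathbb E_{X\sim\mu_j^\pm}[q_k(z_k\mid X)-1].$$

These functions do not depend on $v$, integrate to zero, and are bounded in absolute value by $\alpha(e^\epsilon-1)$. Expanding the products over $k$ shows that $\bar M_v^+-\bar M_v^-$ has density

$$D=\sum_{T\subseteq[n]}g_T\prod_{k\notin T}m_k,\qquad g_T=\frac1{|J|}\sum_{j\in J}v_j\Big(\prod_{k\in T}\phi_{kj}^+-\prod_{k\in T}\phi_{kj}^-\Big).$$

In $\int D^2/m$, the cross term of $T\ne T'$ vanishes: integrate first over a $z_k$ with $k$ in exactly one of the two sets. Hence, by Cauchy–Schwarz,

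$$4\|\bar M_v^+-\bar M_v^-\|_{TV}^2\le\int\frac{D^2}m=\sum_T\int\frac{g_T^2}{\prod_{k\in T}m_k}\le\sum_Te^{\epsilon|T|}\int g_T^2.$$

The last expression no longer involves $R_v$. Since the signs are independent, $\mathbb E_vg_T^2\le\frac4{|J|}(\alpha(e^\epsilon-1))^{2|T|}$. Summing over $T$ and using (4), we get

$$\mathbb E_v\|\bar M_v^+-\bar M_v^-\|_{TV}^2\le\frac{(1+4\epsilon^2\alpha^2)^n}{|J|}\le\frac{e^{4N\alpha^2}}{|J|}.$$

Jensen's inequality finishes the proof. □

## 5. Lower Bounds of Private Sparse Covariance Estimation

### 5.1. The Whole Parameter Range with a Consistent Normalization

We begin with data whose covariance is of order $\kappa I_p$, as in the construction of [1]. Here two hypotheses suffice, and Lemma 1 is not needed.

**Theorem 1.** *Under (3), for every $0<\kappa\le\rho/2$,*

$$\mathcal M_2(\mathcal P_{\sqrt{\kappa p}})\ge\frac{\kappa^2}{64}\ge\frac{C\kappa^2}{64}\cdot\frac{s^2\log p}{n\epsilon^2}.$$

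*Proof.* Let $X=\sqrt\kappa\,B\xi$, where $B$ is uniform on $\{0,1\}$ and independent of $\xi\in\{\pm1\}^p$. Under $P_0$, $\xi$ is uniform. Under $P_j$, for $2\le j\le p$, it is uniform conditioned on $\xi_j=\xi_1$, so it has density $1+\xi_1\xi_j$ with respect to the uniform law.

For a unit vector $y$, in each case $\langle y,\xi\rangle$ is a sum of independent signs whose squared coefficients add up to at most $2$. Hoeffding's inequality gives $\mathbb P\{|\langle y,X\rangle|>t\}\le\frac12\cdot2e^{-t^2/(4\kappa)}$, which implies (2). Also,

$$\Sigma(P_0)=\tfrac\kappa2I_p,\qquad\Sigma(P_j)=\tfrac\kappa2(I_p+e_1e_j^T+e_je_1^T).$$

So all these distributions lie in $\mathcal P_{\sqrt{\kappa p}}$, and $\|\Sigma(P_j)-\Sigma(P_0)\|_2=\kappa/2$.

Let $m_{kj}$ be the density of $Z_k$ under $P_j$. With $\xi$ uniform,

$$m_{kj}(z)-m_{k0}(z)=\tfrac12\,\mathbb E\big[\xi_1\xi_j\,(q_k(z\mid\sqrt\kappa\,\xi)-1)\big].$$

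The functions $\xi_1\xi_j$ are orthonormal. Using $D_{kl}\le D_{\chi^2}$ for each user, Bessel's inequality and (4), we obtain

$$\sum_{j=2}^pD_{kl}\big(M^n(P_j)\,\|\,M^n(P_0)\big)\le\sum_{k=1}^n\int\frac{\sum_j(m_{kj}-m_{k0})^2}{m_{k0}}\le\frac{ne^\epsilon(e^\epsilon-1)^2}4\le N.$$

Some $j$ therefore has divergence at most $N/(p-1)\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$, and Le Cam's bound gives $\kappa^2/64$. The second inequality follows from (3). □

Taking $\kappa=\rho/2$ proves (1) on the whole range (3) for $\mathcal P_\infty$. Taking $\kappa=c=\min\{\frac\rho2,\frac1{10p}\}$, the scale used in [1], proves (1) for $\mathcal P$ with the omitted factor $c^2$ restored.

### 5.2. The Stated Bound in the Unit Ball

We now keep the class $\mathcal P$ and avoid the factor $c^2$. Let $r=\min\{1,\sqrt\rho\}$. For a unit vector $x$, let $\mu[x]$ be the uniform distribution on $\{rx,-rx\}$, whose covariance is $r^2xx^T$.

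**Lemma 2.** *Let $P$ be a mixture of distributions $\mu[x]$ and $\delta_0$, with weight at least $\frac12$ on $\delta_0$. If $\Sigma(P)\in\mathcal G(s)$, then $P\in\mathcal P_1$.*

*Proof.* The mean is zero and $\|X\|_2\le r\le1$. The probability in (2) is zero for $t\ge r$. For $t<r$, it is at most $\frac12<e^{-1/2}\le e^{-t^2/(2\rho)}$. □

Assume $N\ge2^{16}s^6$, and set

$$h=(N/s^6)^{1/4}\ge16,\qquad d=\lfloor s^2h\rfloor,\qquad\alpha^2=\frac{\log h}{8N}.$$

Since $\sqrt N=s^3h^2$, we have

$$3d\le\sqrt N\le p,\qquad sd\alpha\le\frac{\sqrt{\log h}}h\le\frac12,\qquad\frac{s\,e^{2N\alpha^2}}{\sqrt{d+1}}\le h^{-1/4}\le\frac12.\tag{5}$$

The hard instance is a union of $s$ random matchings from $d$ rows into $2d$ columns. Independently draw uniform injections $\pi_1,\dots,\pi_s:[d]\to[2d]$ and a uniform $v\in\{\pm1\}^{2d}$. Write $f_j=e_{d+j}$. For a sign array $u\in\{\pm1\}^{d\times s}$, define

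$$x_{il}=\frac{e_i+u_{il}\,v_{\pi_l(i)}f_{\pi_l(i)}}{\sqrt2},\qquad P_{u,v,\pi}=(1-sd\alpha)\,\delta_0+\alpha\sum_{i=1}^d\sum_{l=1}^s\mu[x_{il}].$$

Each $x_{il}$ has two nonzero coordinates, and each coordinate is used by at most $s$ of these vectors. Hence $\Sigma=r^2\alpha\sum_{i,l}x_{il}x_{il}^T$ lies in $\mathcal G(s)$, and $P_{u,v,\pi}\in\mathcal P_1$ by (5) and Lemma 2.

Let $L_u$ be the joint law of $(v,Z)$ for a given $u$, with $\pi$ averaged out.

**Lemma 3.** *If $u$ and $u'$ differ in only one row, then $\|L_u-L_{u'}\|_{TV}\le\frac12$.*

*Proof.* Suppose first that they differ only in the entry $(i,l)$. Condition on all values of the injections except $\pi_l(i)$. Then $\pi_l(i)$ is uniform on the set $J$ of the $d+1$ columns not otherwise used by $\pi_l$, and $v$ is still uniform and independent of it.

This is the setting of Lemma 1. We take $\mu_j^\pm=\mu[(e_i\pm f_j)/\sqrt2]$, and let $(1-\alpha)R_v$ collect all terms of $P_{u,v,\pi}$ other than $\alpha\mu[x_{il}]$. The two conditional laws of $(v,Z)$ are thus at distance

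$$\mathbb E_v\|\bar M_v^+-\bar M_v^-\|_{TV}\le e^{2N\alpha^2}/\sqrt{d+1}.$$

By convexity, the same bound holds without the conditioning. A row has $s$ entries, so the triangle inequality and (5) give the claim. □

**Theorem 2.** *Under (3), if $n\epsilon^2\ge2^{16}s^6$, then*

$$\mathcal M_2(\mathcal P)\ge\frac{r^4}{1024}\cdot\frac{s^2\log(n\epsilon^2/s^6)}{n\epsilon^2}.$$

*In particular, (1) holds if $n\epsilon^2\ge s^{6+\gamma}$ for a fixed $\gamma>0$ and $\log p=O(\log(n\epsilon^2))$.*

*Proof.* Draw independent uniform signs $u_1,\dots,u_d$, and set $u_{il}=u_i$ for every $l$. Let $\bar v=\sum_jv_jf_j$, so that $\|\bar v\|_2^2=2d$ and $\langle x_{il},\bar v\rangle=u_i/\sqrt2$. For $i\in[d]$, it follows that

$$(\Sigma\bar v)_i=\theta u_i,\qquad\text{where }\theta=r^2s\alpha/2.$$

Given an estimator $\hat\Sigma$, let $\hat u_i\in\{\pm1\}$ be the sign of $(\hat\Sigma\bar v)_i$, with ties broken arbitrarily. This is a test based on $(v,Z)$. Conditioning on the other row signs and applying Lemma 3 gives $\mathbb P\{\hat u_i\ne u_i\}\ge\frac14$. Whenever $\hat u_i\ne u_i$, we have $|((\hat\Sigma-\Sigma)\bar v)_i|\ge\theta$. Therefore

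$$\mathbb E\|\hat\Sigma-\Sigma\|_2^2\ge\frac{\mathbb E\|(\hat\Sigma-\Sigma)\bar v\|_2^2}{2d}\ge\frac{\theta^2}8=\frac{r^4s^2\log(N/s^6)}{1024\,N}.$$

The worst-case risk is at least this average. For the last assertion, $N\ge s^{6+\gamma}$ implies $N/s^6\ge N^{\gamma/(6+\gamma)}$. This exceeds $2^{16}$ for large $p$, because $N\ge C\log p$. □

### 5.3. Bounded Sparsity and Other Norms

A second application of Lemma 1 needs no assumption beyond (3). It gives (1) for bounded $s$, and for every $s$ in the $\ell_1$ and $\ell_\infty$ norms.

**Theorem 3.** *Under (3), $\mathcal M_2(\mathcal P)=\Omega(\frac{s\log p}{n\epsilon^2})$, and $\mathcal M_w(\mathcal P)=\Omega(\frac{s^2\log p}{n\epsilon^2})$ for $w\in\{1,\infty\}$.*

*Proof.* Let $a=\lfloor(p-1)/s\rfloor\ge\sqrt p-2$. A word in $[a]^s$ agrees in more than $s/2$ positions with at most $2^sa^{s/2}$ words. Greedy selection thus yields at least $(a/4)^{s/2}\ge2\lceil p^{s/5}\rceil$ words, any two of which agree in at most $s/2$ positions. To each such word $\omega$, attach the unit vector

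$$x_\omega=\frac{e_p}{\sqrt2}+\frac1{\sqrt{2s}}\sum_{l=1}^se_{(l-1)a+\omega_l}.$$

Any two of these vectors $x\ne y$ satisfy $0\le\langle x,y\rangle\le\frac34$. Hence $\|xx^T-yy^T\|_2\ge1-\langle x,y\rangle^2\ge\frac7{16}$. Moreover, the last row and the last column of $xx^T-yy^T$ have $\ell_1$ norm $\|x-y\|_1/\sqrt2\ge\sqrt s/2$.

Put $\alpha^2=\min\{\frac1{40},\frac C4\}\frac{s\log p}N\le\frac14$. By Lemma 2, each $(1-\alpha)\delta_0+\alpha\mu[x_\omega]$ lies in $\mathcal P_1$. Form $\lceil p^{s/5}\rceil$ disjoint pairs of the $\mu[x_\omega]$, and apply Lemma 1 with $R_v=\delta_0$. For some $v$, the two mixtures are within distance $p^{s/20-s/10}\le\frac12$. Le Cam's bound now applies with $\delta=\frac7{16}r^2\alpha$ for $w=2$, and with $\delta=\frac12r^2\alpha\sqrt s$ for $w\in\{1,\infty\}$. □

**Corollary 1.** *Up to a factor of $4$, the spectral norm bounds in Theorems 1–3 hold for $\mathcal M_w$, for every $w\in[1,\infty]$.*

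*Proof.* Replacing $\hat\Sigma$ by a nearest symmetric matrix in $\|\cdot\|_w$ at most doubles its error. For a symmetric matrix $A$, $\|A\|_2$ equals the spectral radius, which is at most $\|A\|_w$. □

## 6. Upper Bounds and Counterexamples

This section shows that (1) cannot hold for $\mathcal P$ on the whole range (3). The reason is that a covariance matrix of bounded trace has few coordinates of large variance.

We use the following standard facts [11, Sections 2.5, 2.6, 4.2 and 4.4].

- If $n$ independent variables have sub-Gaussian norm $O(1)$, then their centered average has sub-Gaussian norm $O(n^{-1/2})$.
- The unit sphere of $\mathbb R^m$ has an $\eta$-net of size at most $(1+2/\eta)^m$.
- $\|x\|_2\le2\max_y\langle x,y\rangle$ over a $\frac12$-net, and $\|A\|_2\le2\max_{y,y'}y^TAy'$ over a $\frac14$-net.

**Lemma 4.** *Under (3), every $P\in\mathcal P$ has $\operatorname{tr}\Sigma\le2$. Moreover, there are a constant $K$ and a non-interactive $\epsilon$-LDP protocol with matrix output $Y$ such that, for every $P\in\mathcal P$,*

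$$\mathbb P\{\langle Y-\Sigma,A\rangle^2>Kt/N\}\le2e^{-t}\qquad\text{for all }t>0,\ \|A\|_F\le1.\tag{6}$$

*Proof.* Let $\tilde X=X\mathbf 1\{\|X\|_2\le1\}$ and $\tilde\Sigma=\mathbb E\tilde X\tilde X^T$. By (2), each coordinate of $X$ has fourth moment at most $8\rho^2$, so $\mathbb E\|X\|_2^4\le8\rho^2p^2$. By Cauchy–Schwarz, the positive semidefinite matrix $\Sigma-\tilde\Sigma$ has trace at most $3\rho pe^{-bp/2}\le1/p$. Hence $\operatorname{tr}\Sigma\le2$ and $\|\Sigma-\tilde\Sigma\|_F\le N^{-1/2}$.

Each user draws a $p\times p$ matrix $G$ of independent standard Gaussians. She then draws a sign $B$ with conditional mean $\frac\epsilon3\|\tilde X\|_2^2\operatorname{sign}(\tilde X^TG\tilde X)$ and releases $Z_k=BG$. This is $\epsilon$-LDP, because $G$ is independent of her data and $\frac{1+\epsilon/3}{1-\epsilon/3}\le e^\epsilon$.

For $\|U\|_F=1$, we have $\mathbb E[G\operatorname{sign}\langle G,U\rangle]=\sqrt{2/\pi}\,U$. Thus $Y=\frac{3\sqrt{\pi/2}}{n\epsilon}\sum_kZ_k$ has mean $\tilde\Sigma$. Since $|\langle BG,A\rangle|=|\langle G,A\rangle|$, each $\langle Z_k,A\rangle$ has sub-Gaussian norm $O(1)$. So $\langle Y-\tilde\Sigma,A\rangle$ has sub-Gaussian norm $O(N^{-1/2})$, and so does $\langle Y-\Sigma,A\rangle$. This is (6). □

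Let $\mathcal C$ be the compact set of positive semidefinite matrices in $\mathcal G(s)$ with trace at most $2$. Write $A_E$ for the matrix $A$ with all entries outside $E$ set to zero. For an integer $1\le m\le p$, define the seminorms

$$\|A\|_{(1)}=\max_{|S|=m}\|A_{S\times S}\|_2,\qquad\|A\|_{(2)}=2\sqrt{3s}\max_{\substack{1\le|S|\le m\\E\subseteq S\times S,\ |E|\le3s|S|}}\frac{\|A_E\|_F}{\sqrt{|S|}}.$$

**Lemma 5.** *Let $\Sigma,\hat\Sigma\in\mathcal C$ and $\Delta=\hat\Sigma-\Sigma$. Then $\|\Delta\|_2\le\|\Delta\|_{(a)}+8\sqrt{(s+1)/m}$ for $a=1,2$.*

*Proof.* Let $S$ index the $m$ largest diagonal entries of $\Sigma+\hat\Sigma$. For $A\in\{\Sigma,\hat\Sigma\}$, we have $A_{ij}^2\le A_{ii}A_{jj}$, and $A_{jj}\le4/m$ for $j\notin S$. Hence

$$\|A-A_{S\times S}\|_F^2\le2\sum_i\sum_{j\notin S}A_{ij}^2\le2\sum_iA_{ii}\,(s+1)\frac4m\le\frac{16(s+1)}m.$$

It remains to show $\|\Delta_{S\times S}\|_2\le\|\Delta\|_{(a)}$, which is immediate for $a=1$.

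For $a=2$, put $\lambda=\|\Delta\|_{(2)}/(2\sqrt{3s})$. Each row and column of $\Delta$ has at most $2s+1\le3s$ nonzero entries. So every nonempty $S'\subseteq S$ satisfies $\|\Delta_{S'\times S'}\|_F^2\le\lambda^2|S'|$, and some row of $\Delta_{S'\times S'}$ indexed by $S'$ has norm at most $\lambda$.

Starting from $S$, repeatedly delete the index of such a row, and order $S$ by time of deletion. Then $\Delta_{S\times S}=U+U^T$, where $U$ is the upper triangular part with the diagonal halved. Every row of $U$ has norm at most $\lambda$, so

$$\|Ux\|_2^2\le\lambda^2\sum_i\sum_{j:\,U_{ij}\ne0}x_j^2\le3s\lambda^2\|x\|_2^2.$$

Thus $\|\Delta_{S\times S}\|_2\le2\sqrt{3s}\,\lambda=\|\Delta\|_{(2)}$. □

**Theorem 4.** *Under (3),*

$$\mathcal M_2(\mathcal P)=O\Big(\min\Big\{\sqrt{\frac{s\log p}{n\epsilon^2}},\ \frac{s\log p+s^2\log(n\epsilon^2)}{n\epsilon^2}\Big\}\Big).$$

*Proof.* Let $\hat\Sigma$ minimize $\|Y-\hat\Sigma\|_{(a)}$ over $\mathcal C$, and put $W=Y-\Sigma$. Since $\Sigma\in\mathcal C$, we have $\|\hat\Sigma-\Sigma\|_{(a)}\le2\|W\|_{(a)}$. By Lemma 5, the risk is $O(\mathbb E\|W\|_{(a)}^2+s/m)$.

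For $a=1$, $\|W\|_{(1)}$ is at most twice the maximum of at most $(81p)^m$ variables $\langle W,A\rangle$ with $\|A\|_F=1$. By (6) and a union bound, $\mathbb E\|W\|_{(1)}^2=O(m\log p/N)$. Choosing $m=\lceil\sqrt{sN/\log p}\,\rceil\le p$ gives the first bound.

For $a=2$, there are at most $p^j(m^2+1)^{3sj}$ pairs $(S,E)$ with $|S|=j$, and each needs a $\frac12$-net of size at most $5^{3sj}$. This makes at most $e^{j\Lambda}$ test matrices, where $\Lambda=\log p+3s\log(5m^2+5)$. By (6),

$$\mathbb P\Big\{\|W\|_{(2)}^2>\frac{48sK(\Lambda+1+t)}N\Big\}\le\sum_{j\ge1}2e^{j\Lambda}e^{-j(\Lambda+1+t)}\le2e^{-t}.$$

So $\mathbb E\|W\|_{(2)}^2=O(s\Lambda/N)$. Choosing $m=\lceil N\rceil\le p$ gives the second bound. □

**Corollary 2.** *The bound (1) does not hold for $\mathcal P$ throughout the range stated in [1].*

*Proof.* By Theorem 4, the ratio of $\mathcal M_2(\mathcal P)$ to $s^2\log p/N$ is

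$$O\Big(\min\Big\{\sqrt{\frac N{s^3\log p}},\ \frac1s+\frac{\log N}{\log p}\Big\}\Big).$$

Fix $\epsilon=\frac14$ and let $n\to\infty$.

- Take $p=\lceil c_1n^\beta\rceil$ and $s=\lfloor\sqrt{N/(C\log p)}\rfloor$. Then the first expression tends to zero. Here (1) asserts a risk bounded away from zero, while the true risk is $O(s^{-1/2})$.
- Take $p=\lceil e^{\sqrt n}\rceil$ and $s=\lfloor n^{1/10}\rfloor$. Then the second expression tends to zero.

For large $n$, both examples satisfy (3), as well as the conditions $\epsilon\le\frac{\ln2}2$ and $p\le e^{c_2n}$ of [1]. □

Combining Theorems 2, 3 and 4 gives the correct rate.

**Corollary 3.** *Under (3), if $n\epsilon^2\ge s^{6+\gamma}$ for a fixed $\gamma>0$, then*

$$\mathcal M_2(\mathcal P)=\Theta\Big(\frac{s\log p+s^2\log(n\epsilon^2)}{n\epsilon^2}\Big).$$

*In this range, (1) holds if and only if $\min\{s,\ \log p/\log(n\epsilon^2)\}$ is bounded.*

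## 7. Conclusion and Discussion

With a consistent normalization, the lower bound of [1] follows on its whole parameter range from Bessel's inequality and a two-point test. For unit-ball data the bound is false in general. When $n\epsilon^2\ge s^{6+\gamma}$, the Random Sign Lemma proves it wherever it is true.

Three questions remain. First, when $p$ is polynomial in $n\epsilon^2$, we have not decided whether (1) holds for unit-ball data with $n\epsilon^2$ between $s^3\log p$ and $s^{6+o(1)}$. Our construction stops at $s^6$ because it uses at least $s^3$ components, each of weight at least of order $(n\epsilon^2)^{-1/2}$. Second, Lemma 1 uses the product form of the mechanism, and we do not know the rate for sequentially interactive protocols. Third, the estimator in Theorem 4 relies on exhaustive search, and it would be useful to attain its rate in polynomial time.
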